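# On the Reduction of the Random Allocation of Particles by Sets to a Generalized Allocation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Sets of $n_1,\dots,n_s$ particles, $0<n_l<N$, are allocated independently and equiprobably into $N$ cells, the particles of one set going to different cells. We compare the joint distribution of all $N$ cell loads with that of independent random variables conditioned on their sum, and bound the Hellinger distance uniformly in $s$ and in the sizes. With $p_l=n_l/N$ and $N\to\infty$, an approximation of this kind holds in total variation if and only if $(\max p_l-\min p_l)/(1+\sum p_l(1-p_l))\to0$. For all sizes and every $J\le\sqrt N$, conditioning on $J$ sums gives an error $O(J^{-1/2})$, however large $s$ is.

## 1. Introduction.

A large part of the theory of urn models rests on one representation: the loads of the cells are distributed as independent integer-valued random variables (r.v.'s) conditioned on their sum. A model with this property is called a *generalized allocation scheme*. The classical allocation of independent particles is the basic example. Normal and Poisson limits, local theorems and asymptotic expansions are well developed for such schemes, see Kolchin (1986), Holst (1979), Janson (2012) and Mirakhmedov et al. (2014).

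We study a model for which this representation fails in general. There are $N$ cells and $s$ sets of particles, of sizes $n_1,\dots,n_s$, and

- the $l$-th set puts one particle into each cell of a random subset $A_l\subset\{1,\dots,N\}$;
- $A_l$ is uniform among the subsets of size $n_l$;
- $A_1,\dots,A_s$ are independent.

We assume throughout that $1\le n_l\le N-1$, since empty and full sets are not random. Our object is the whole vector $\eta=(\eta_1,\dots,\eta_N)$, where the load $\eta_m$ is the number of particles in cell $m$.

Work on this scheme has mostly concerned the numbers $\mu_r$ of cells with load $r$, see Mikhailov (1981) and Vatutin and Mikhailov (1982). Our starting point is Mirakhmedov and Mirakhmedov (2009). They describe $\eta$ by a Bartlett type formula with $s$ integrations, one for each set, and analyse it for fixed $s$. For growing $s$ they rely on a special property of $\mu_0$, that it is a sum of independent indicators. They remark that the formula itself holds for all $s$ and for general statistics. This leads to the question of how many of the $s$ integrations are needed.

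The vector $\eta$ is also the vector of column sums of a random 0-1 matrix with given row sums. The closest earlier result is stated in these terms. McKay and Skerman (2016, Theorem 3) approximate $\eta$ by conditioned binomial r.v.'s with error $O(N^{-b})$, $b<1/2$. They require that $s$ and $N$ agree up to a small power, that the density and its complement be at least of order $1/\log N$, and that the sizes be within $O(N^{1/2+\varepsilon})$ of their mean. Enumeration formulas are known for sparse matrices (Greenhill et al. (2006)), for nearly equal line sums (Canfield et al. (2008), Liebenau and Wormald (2023)), and for dense matrices of comparable dimensions with tame margins (Barvinok and Hartigan (2013)). Kamčev et al. (2022) treat distinct sets of a common size below $N^{1/9}$. All of these results restrict the number or the sizes of the sets.

We impose no such restrictions. Put
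$$p_l=\frac{n_l}N,\qquad q_l=1-p_l,\qquad V=\sum_{l=1}^sp_lq_l,$$
$$\delta=\max_lp_l-\min_lp_l,\qquad \omega=\max_l\arcsin\sqrt{p_l}-\min_l\arcsin\sqrt{p_l}.$$
Thus $V$ is the variance of one load, and $\delta\le\omega\le\frac\pi2\sqrt\delta$. We prove that the Hellinger distance from $\eta$ to $N$ independent copies of $\eta_1$, conditioned on their sum, is always at most
$$C\left(\frac1{\sqrt N}+\frac{\omega}{1+V}\right),$$
and that the powers of $N$ and $V$ cannot be improved. So, as $N\to\infty$, one integration suffices for completely arbitrary sizes when $V\to\infty$, and for every $V$ when $\delta\to0$. Conversely, if $\delta/(1+V)$ does not tend to zero, no generalized allocation scheme approximates $\eta$. Even then a prescribed accuracy is reached, for large $N$, with a number of integrations that does not depend on $s$.

The proof compares the conditional distributions of two loads given all the others. This is an averaged analogue of the comparison of neighbouring degree sequences in Liebenau and Wormald (2023). We combine a Poincaré inequality with a projection estimate, as Johnson and Barron (2004) do for Fisher information. The projection estimate comes from the pairwise independence of the overlaps $|A_l\cap A_j|$, and this is what frees the constants from $s$.

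Section 2 introduces the approximating distributions, and Section 3 proves two variance inequalities. Section 4 contains the main bound, its local form and its sharpness. Section 5 treats the case in which one constraint is not enough.

The symbols $C$ and $c$ denote positive absolute constants, which may change from line to line. An *indicator sum* is a r.v. distributed as a sum of independent Bernoulli r.v.'s.

## 2. Bartlett's type formula with fewer integrations.

Let $\eta_{l,m}=\mathbb 1\{m\in A_l\}$, $n=(n_1,\dots,n_s)$, $M=\sum n_l$ and $\lambda=\sum p_l$. Let $\xi_{l,m}$ be independent Bernoulli r.v.'s with means $p_l$, and put
$$\xi_m=\sum_l\xi_{l,m},\qquad \zeta_l=\sum_m\xi_{l,m},\qquad \gamma(i)=P\{\xi_1=i\}=P\{\eta_1=i\}.$$
For a partition $\Gamma=(\Gamma_1,\dots,\Gamma_J)$ of $\{1,\dots,s\}$ put $\Delta_r=\sum_{l\in\Gamma_r}(\zeta_l-n_l)$. Let $\mathbf Q_\Gamma$ be the law of $\xi=(\xi_1,\dots,\xi_N)$ given $\Delta_1=\dots=\Delta_J=0$. By Fourier inversion (Bartlett (1938)),
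$$E_{\mathbf Q_\Gamma}F=\frac{\int_{[-\pi,\pi]^J}E\,F(\xi)\exp\{i\sum_r\tau_r\Delta_r\}\,d\tau}{\int_{[-\pi,\pi]^J}E\exp\{i\sum_r\tau_r\Delta_r\}\,d\tau}.\tag{2.1}$$
The partition into singletons gives the law $\mathbf P$ of $\eta$. The partition with one class gives the generalized allocation scheme
$$\mathbf Q(k)=\frac{\gamma(k_1)\cdots\gamma(k_N)}{P\{\xi_1+\dots+\xi_N=M\}},\qquad k_1+\dots+k_N=M.$$

We write $\mathbf P_u$, $E_u$, $\operatorname{Var}_u$ for the allocation of sets of sizes $u=(u_1,\dots,u_s)$, $0\le u_l\le N$. If $\nu$ is the law of $(\zeta_1,\dots,\zeta_s)$ given $\sum\zeta_l=M$, then
$$\mathbf P=\mathbf P_n,\qquad \mathbf Q=\sum_u\nu(u)\mathbf P_u.\tag{2.2}$$
In particular $\mathbf P\ll\mathbf Q$.

The Hellinger distance is defined by $h^2(P,Q)=\sum_k(\sqrt{P(k)}-\sqrt{Q(k)})^2$. It does not increase under mappings, its square is subadditive over products, and $h^2/2\le d_{TV}\le h$. For $P\ll Q$,
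$$h^2(P,Q)\le\sum_k\frac{(P(k)-Q(k))^2}{Q(k)}.\tag{2.3}$$
Terms with a zero denominator are omitted, here and below.

We recall some facts about an indicator sum $X$ with variance $\sigma^2$, see Pitman (1997) and Petrov (1995). Its law is unimodal, with mode $\lfloor EX\rfloor$ or $\lceil EX\rceil$ (Darroch (1964)). It obeys the inequalities of Chernoff and Bernstein, and the local normal limit theorem as $\sigma\to\infty$. Moreover
$$\frac c{1+\sigma}\le\max_iP\{X=i\}\le\frac C{1+\sigma},\qquad E(X-EX)^{2r}\le C(\sigma^2+\sigma^{2r}),\quad r=2,3.\tag{2.4}$$
If $d=|i-EX|\ge2$, then at least $d/2$ integers at distance at least $d/2$ from $EX$ have probability at least $P\{X=i\}$. Hence Chebyshev's inequality gives
$$P\{X=i\}\le 8\sigma^2|i-EX|^{-3},\qquad|i-EX|\ge2.\tag{2.5}$$
Every hypergeometric r.v. is an indicator sum (Vatutin and Mikhailov (1982)).

## 3. Two variance inequalities.

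The first inequality measures the effect of moving one particle from one set to another. Call an ordered pair $(l,j)$, $l\ne j$, *admissible* for $u$ if $1\le u_l\le u_j\le N-1$. Put $u^{lj}=u-e_l+e_j$, where $e_l$ is the $l$-th unit vector, and
$$\theta_{lj}=\frac{u_l(N-u_j)}{(N-u_l+1)(u_j+1)},\quad\text{so that}\quad1-\theta_{lj}=\frac{(N+1)(u_j-u_l+1)}{(N-u_l+1)(u_j+1)}.\tag{3.1}$$

**Lemma 1.** For every function $F$ of the load vector,
$$\sum_{(l,j)\ \text{admissible}}\frac{\theta_{lj}}{(1-\theta_{lj})^2}\,(E_{u^{lj}}F-E_uF)^2\le\frac CN\operatorname{Var}_uF.$$

**Proof.** Fix an admissible pair and work under $\mathbf P_u$. Put
$$a=|A_l\setminus A_j|,\qquad d=u_j-u_l+1,\qquad g_{lj}=\frac a{a+d},\qquad\theta=\theta_{lj}.$$
The vector $\mathbb 1_{A_l}+\mathbb 1_{A_j}$ has $2a+d-1$ entries equal to one. A given value of this vector has probability
$$\binom{2a+d-1}{a}\Big/\binom N{u_l}\binom N{u_j}\qquad\text{and}\qquad\binom{2a+d-1}{a-1}\Big/\binom N{u_l-1}\binom N{u_j+1}$$
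for the sizes $u$ and $u^{lj}$ respectively. The second law has density $g_{lj}/\theta$ with respect to the first. Therefore
$$E_{u^{lj}}F-E_uF=\theta^{-1}\operatorname{Cov}_u(F,g_{lj}).\tag{3.2}$$

The r.v. $a$ is hypergeometric, with mean $\alpha=u_l(N-u_j)/N$ and variance $\sigma^2=\alpha(\alpha+d-1)/(N-1)\le\alpha$. Put $\theta_0=\alpha/(\alpha+d)$. Since $\theta=N\alpha/(N\alpha+(N+1)d)$, we have $\theta_0/2\le\theta\le\theta_0$. Also
$$g_{lj}-\theta_0=(1-\theta_0)\frac{a-\alpha}{a+d}.$$
Considering separately the case $|a-\alpha|\le(\alpha+d)/2$ and its complement, we get
$$\frac{(a-\alpha)^2}{(a+d)^2}\le\frac{4(a-\alpha)^2}{(\alpha+d)^2}+\frac{16(a-\alpha)^6}{(\alpha+d)^4}.$$
By (2.4) and $\sigma^2\le\alpha$, the right side has mean at most $C\sigma^2/(\alpha+d)^2\le C\theta_0/N$. Hence
$$\operatorname{Var}_ug_{lj}\le C\theta(1-\theta)^2/N.\tag{3.3}$$

Given $A_l$, the overlaps $|A_l\cap A_j|$, $j\ne l$, are independent, and their laws do not depend on $A_l$. So the overlaps of any two different unordered pairs are independent. Each $g_{lj}$ is a function of one overlap, and an unordered pair is admissible in at most two orders. Bessel's inequality gives
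$$\sum_{(l,j)}\frac{\operatorname{Cov}_u^2(F,g_{lj})}{\operatorname{Var}_ug_{lj}}\le2\operatorname{Var}_uF.$$
Together with (3.2) and (3.3), this proves Lemma 1.

The second inequality uses the spectral gap of the Bernoulli–Laplace model (Diaconis and Shahshahani (1987)). If $A$ is a uniform subset of given size in a set of $b$ points, then
$$\operatorname{Var}f(A)\le\frac1{2b}E\sum_{i\in A,\ i'\notin A}\big(f(A-i+i')-f(A)\big)^2.\tag{3.4}$$
We extend it to unequal probabilities by an exchange between two copies; compare the couplings of Broman et al. (2012).

Take $s$ blocks of $K$ points each. Let a random set $S$ contain the point $i$ with probability $\alpha_i\in[0,1]$, independently for different points. Put
$$\Lambda=\sum\alpha_i,\qquad\sigma^2=\sum\alpha_i(1-\alpha_i)>0,\qquad\alpha^*=\max\alpha_i.$$
Let $P\{|S|=t\}>0$, and let $\mu$ be the law of the vector of block counts of $S$ given $|S|=t$. Vectors $y$ and $y'=y-e_l+e_j$, $l\neq j$, in the support of $\mu$ are called *neighbours*.

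**Lemma 2.** There is $\kappa\le1$ such that for every $f$
$$\operatorname{Var}_\mu f\le\kappa\sum_{\{y,y'\}}\min\big\{y_l(K-y_j)\mu(y),\ y'_j(K-y'_l)\mu(y')\big\}\,\big(f(y')-f(y)\big)^2,$$
the sum being over unordered pairs of neighbours. It satisfies
$$\kappa\le\frac4{\sigma^2}+\frac{e^{-\sigma^2/8}}{P\{|S|=t\}}.\tag{3.5}$$
If $\alpha^*\le4/5$, it also satisfies
$$\kappa\le\frac{5t\alpha^*}\Lambda,\qquad\text{and}\qquad\kappa\le\frac{5\alpha^*}{\Lambda-t\alpha^*}\quad\text{when }t\alpha^*<\Lambda.\tag{3.6}$$

**Proof.** Let $S,S'$ be independent copies, both conditioned to have size $t$, and put $r=|S'\setminus S|$. Given $S\cup S'$ and $S\cap S'$, the set $S\setminus S'$ is a uniform half of the symmetric difference, and $S,S'$ have the same law. Regarding $f$ as a function of $S$, we get from (3.4)
$$\operatorname{Var}f=\tfrac12E\big(f(S)-f(S')\big)^2\le2E\operatorname{Var}\big(f(S)\mid S\cup S',S\cap S'\big)$$
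$$\le\frac12E\sum_{i\in S\setminus S',\ i'\in S'\setminus S}\frac{\big(f(S-i+i')-f(S)\big)^2}r.$$
Collect terms to write the last expression as $\frac12\sum w(y,y')(f(y')-f(y))^2$, summed over ordered pairs of neighbours. Exchanging $i$ and $i'$ between $S$ and $S'$ preserves $r$ and the probability of the pair, so $w$ is symmetric. Put
$$a_S(i)=E\big(r^{-1}\mathbb 1\{i\in S'\}\mid S\big)\quad(i\notin S),\qquad\kappa=\max_{S,\,i\notin S}a_S(i)\le1.$$
Then $w(y,y')\le\kappa y_l(K-y_j)\mu(y)$, and the variance inequality follows by symmetry.

Fix $S$. Before $S'$ is conditioned, $|S\triangle S'|$ is an indicator sum with mean at least $\sigma^2$. By Chernoff's inequality it is at most $\sigma^2/2$ with probability at most $e^{-\sigma^2/8}$. After conditioning it equals $2r$. This gives (3.5).

Let $\alpha^*\le4/5$. The odds $o_i=\alpha_i/(1-\alpha_i)$ lie in $[\alpha_i,5\alpha^*]$. Replacing a point $i\in S'$ by $i'\notin S'$ multiplies the probability of $S'$ by $o_{i'}/o_i$, and it preserves $r$ if $i,i'\notin S$. Hence
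$$P\{i'\in S'\}\ge\frac{\alpha_{i'}}{5\alpha^*}P\{i\in S'\},\qquad a_S(i')\ge\frac{\alpha_{i'}}{5\alpha^*}a_S(i).$$
Sum the first inequality over all $i'$, and use $a_S(i)\le P\{i\in S'\}$. Sum the second over $i'\notin S$, and use $\sum_{i'\notin S}a_S(i')\le1$. This gives (3.6) and proves Lemma 2.

The two lemmas fit together as follows. If two size vectors are neighbours, then either they are permutations of each other, or they can be written as $u$ and $u^{lj}$ with $(l,j)$ admissible for $u$. In the first case they give the same law of the loads. So when Lemma 2 is applied to $f=E_uF$, only the pairs covered by Lemma 1 contribute.

## 4. Approximation of the Distribution of the Loads. Case of one constraint.

Put
$$\varepsilon_N=\frac1{\sqrt N}+\frac\omega{1+V}.$$

**Theorem 1.** There exists a constant $C$ such that for all $N\ge2$, $s\ge1$ and $1\le n_1,\dots,n_s\le N-1$,
$$d_{TV}(\mathbf P,\mathbf Q)\le h(\mathbf P,\mathbf Q)\le C\varepsilon_N.$$

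A Hellinger bound also controls local probabilities.

**Corollary 1.** (i) For every statistic $W$ of the loads,
$$\max_w\left|\sqrt{\mathbf P\{W=w\}}-\sqrt{\mathbf Q\{W=w\}}\right|\le C\varepsilon_N.$$

(ii) For $0<x\le1$, the set of $k$ with $|\mathbf P(k)/\mathbf Q(k)-1|>x$ has probability at most $C\varepsilon_N^2/x^2$ under both laws.

(iii) If $\varepsilon_N\to0$ and $NV\to\infty$, then, uniformly in $k$ outside a set of probability $o(1)$ under both laws, the number of 0-1 matrices with row sums $n$ and column sums $k$ is
$$(1+o(1))\sqrt{2\pi NV}\ \prod_{l=1}^s\binom N{n_l}\prod_{m=1}^N\gamma(k_m).$$

Part (i) is immediate. For (ii), put $G=\sqrt{\mathbf P/\mathbf Q}$ and note that $|G^2-1|>x$ implies $45(G-1)^2\ge x^2(1+G^2)$. Part (iii) follows from (ii) with $x=\sqrt{\varepsilon_N}$ and the local limit theorem for $\sum\xi_m$.

**Proof of Theorem 1.** Since $h\le\sqrt2$, we may assume that $N>100$, and that $V\ge1$ if $\delta\ge1/2$. Replacing every $A_l$ by its complement changes none of $h,V,\omega$. So it is enough to treat two cases.

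*Case I:* $\delta\ge1/2$ and $V\ge1$.

*Case II:* $p^*=\max p_l\le3/4$.

Lemmas 3–7 are stated under these assumptions. For a vector $k$ write $k'=(k_3,\dots,k_N)$.

**Lemma 3.** For every symmetric function $G$ of the loads,
$$\operatorname{Var}_{\mathbf Q}G\le CN\,E_{\mathbf Q}\operatorname{Var}_{\mathbf Q}(G\mid k').$$

**Proof.** Apply Lemma 2 to $\nu$, so that $K=N$, $t=\Lambda=M$ and $\sigma^2=NV$. In Case I, $M$ is the mode of $|S|$, and (2.4) and (3.5) give $\kappa\le C/(NV)\le C/N$. In Case II, (3.6) gives $\kappa\le20p^*/M\le20/N$. Since $u_l(N-u_j)\le N^2\theta_{lj}$, Lemmas 2 and 1 yield
$$\operatorname{Var}_\nu(E_uG)\le CN\sum_u\nu(u)\sum_{(l,j)}\theta_{lj}(E_{u^{lj}}G-E_uG)^2\le C\sum_u\nu(u)\operatorname{Var}_uG.$$
By (2.2), therefore,
$$\operatorname{Var}_{\mathbf Q}G\le C\sum_u\nu(u)\operatorname{Var}_uG.\tag{4.1}$$

Now fix $u$. We use a spectral gap that does not depend on the number of sets; Quattropani and Sau (2023) prove a result of this kind for single particles. On functions of $(A_1,\dots,A_s)$, let $\Pi^l_{mm'}$ be the average of the identity and the transposition of the cells $m,m'$ in $A_l$. Let $\mathcal E_l$ be the average over $A_l$. The product $\Pi_{mm'}=\prod_l\Pi_{mm'}^l$ is the conditional expectation given the contents of all cells other than $m,m'$. By (3.4), for each $l$,
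$$\mathcal L:=\sum_{m<m'}(1-\Pi_{mm'})\ \ge\sum_{m<m'}(1-\Pi^l_{mm'})\ \ge\ \frac N2(1-\mathcal E_l)$$
in the sense of quadratic forms.

The projections $(1-\mathcal E_l)\mathcal E_{l+1}\cdots\mathcal E_s$ are mutually orthogonal, commute with $\mathcal L$, and sum to $1-E_u$. Hence $E_u(G\,\mathcal LG)\ge\frac N2\operatorname{Var}_uG$. For symmetric $G$ all pairs $m,m'$ contribute equally, so
$$\operatorname{Var}_uG\le(N-1)E_u(G-\Pi_{12}G)^2\le(N-1)E_u\big(G-E_{\mathbf Q}(G\mid k')\big)^2.$$
Averaging over $\nu$ and using (4.1) proves Lemma 3.

We next describe the first two cells under $\mathbf P$. Put
$$Y_l=\eta_{l,1}+\eta_{l,2},\qquad T=\eta_1+\eta_2,\qquad Z=\eta_1-\eta_2,\qquad D=\#\{l:Y_l=1\}.$$
The r.v. $T$ is a function of $Y=(Y_1,\dots,Y_s)$, and also of $\eta'$. Given $Y=y$, the vector $\eta'$ comes from an allocation of sets of sizes $n-y$ into $N-2$ cells. Under the same condition, $Z$ is independent of $\eta'$ and is a sum of $D$ independent random signs. Thus
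$$P\{Z=z\mid Y,\eta'\}=b_D(z),\qquad b_d(z)=2^{-d}\binom d{(d+z)/2},\tag{4.2}$$
where $D\equiv Z\equiv T\pmod2$.

The $Y_l$ are independent. Each is distributed as the sum of two independent indicators with means
$$p_l\pm\sqrt{p_lq_l/(N-1)}\ \in\ [0,\min(1,2p_l)],\tag{4.3}$$
as one checks from $EY_l$ and $P\{Y_l=2\}$. So $T$ is an indicator sum, with $ET=2\lambda$ and $V\le\operatorname{Var}T\le2V$. Define
$$\psi(t)=\begin{cases}V^{-1}+\mathbb 1\{P\{T=t\}<e^{-V/16}\}&\text{in Case I},\\ \lambda^{-1}\big(1+t\,\mathbb 1\{t>2.2\lambda\}\big)&\text{in Case II}.\end{cases}$$

**Lemma 4.** For every function $f$ and every possible value $t$ of $T$,
$$\operatorname{Var}\big(E(f(Y)\mid\eta')\mid T=t\big)\le\frac CN\Big(\omega^2+\frac1N\Big)\psi(t)\operatorname{Var}\big(f(Y)\mid T=t\big).$$

**Proof.** Work conditionally on $T=t$. The operators $f\mapsto E(f(Y)\mid\eta')$ and $F\mapsto E(F(\eta')\mid Y)$ are adjoint on functions with mean zero. So it is enough to bound the norm of the second.

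The law of $Y$ is $\mu(y)\propto\prod_l\binom2{y_l}\binom{N-2}{n_l-y_l}$. By (4.3), Lemma 2 applies to it with $K=2$. Let $y,y'$ be neighbours with $u=n-y$ and $u^{lj}=n-y'$, where $(l,j)$ is admissible. Admissibility and $\theta_{lj}$ now refer to $N-2$ cells. Then $\mu(y')\le4\theta_{lj}\mu(y)$, so the minimum in Lemma 2 is at most $16\theta_{lj}\mu(y)$. Lemma 1 gives
$$\operatorname{Var}E(F\mid Y)\le\frac CN\,\kappa\max(1-\theta_{lj})^2\ E\operatorname{Var}(F\mid Y)\le\frac CN\,\kappa\max(1-\theta_{lj})^2\ \operatorname{Var}F,\tag{4.4}$$
where the maximum is over all such $u,l,j$.

In Case I, (3.5) and $\kappa\le1$ give $\kappa\le C\psi(t)$. As $\omega\ge1/2$, this is enough.

In Case II, (4.3) gives $\alpha^*\le\min(2p^*,4/5)$, and $\Lambda=2\lambda$. So (3.6) gives $\kappa\le Cp^*\psi(t)$. Put $x=N\delta+3$. We have
$$u_j-u_l+1\le x,\qquad N-1-u_l\ge N/5,\qquad u_j+1+x\ge Np^*.$$
Hence, by (3.1),
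$$1-\theta_{lj}\le\min\Big(1,\frac{5x}{u_j+1}\Big)\le\frac{10x}{u_j+1+x}\le\frac{10x}{Np^*}.$$
Since $\delta\le2\omega\sqrt{p^*}$ and $p^*\ge1/N$, it follows that $p^*(1-\theta_{lj})^2\le C(\omega^2+1/N)$. Lemma 4 follows from (4.4).

The next lemma controls atypical loads.

**Lemma 5.** Let $x_l^0=\mathbb 1\{p_l>1/2\}$. Let $x_1,\dots,x_s$ be independent indicators with $P\{x_l\ne x_l^0\}\le\frac43\min(p_l,q_l)$. Then
$$E\Big(\sum_l|x_l-p_l|\ \Big|\ \sum_lx_l=i\Big)\le|i-\lambda|+12V.$$

**Proof.** Let $X_+$ and $X_-$ count the indices with $x_l>x_l^0$ and $x_l<x_l^0$. They are independent indicator sums. The odds of the event $x_l\ne x_l^0$ are at most $8p_lq_l$. If $O_\pm$ are the sums of these odds over the two groups, then $O_++O_-\le8V$ and
$$aP\{X_\pm=a\}\le O_\pm P\{X_\pm=a-1\}.$$
Multiplying these inequalities and summing, we get $E(X_+X_-\mid X_+-X_-=d)\le O_+O_-\le16V^2$. Since $(X_++X_-)^2=d^2+4X_+X_-$ on this event,
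$$E(X_++X_-\mid X_+-X_-=d)\le|d|+8V.$$
Take $d=i-\sum x_l^0$, and use $\sum|x_l^0-p_l|\le2V$ twice. Lemma 5 follows.

Lemma 5 applies to $(\eta_{l,1})_l$ given $(\eta_{l,2})_l$, and conversely. Therefore
$$E(D\mid T=t,Z=z)\le|t-2\lambda|+|z|+24V.\tag{4.5}$$

**Lemma 6.** The Hellinger distance between the laws of $(\eta_1,\eta_2)$ and of the independent pair $(\xi_1,\xi_2)$ is at most $C/N$.

**Proof.** For $L\subset\{1,\dots,s\}$ and $x\in\{0,1\}^s$ put
$$\chi_L(x)=\prod_{l\in L}\frac{x_l-p_l}{\sqrt{p_lq_l}},\qquad\phi_L(i)=E\big(\chi_L(\xi_{1,1},\dots,\xi_{s,1})\mid\xi_1=i\big).$$
Relative to independent cells, the contents $(x,\tilde x)$ of the first two cells have the density
$$\prod_l\Big(1-\frac{\chi_{\{l\}}(x)\chi_{\{l\}}(\tilde x)}{N-1}\Big).$$
Put $R(i)=\sum_L2^{-|L|}\phi_L(i)^2$. By the Cauchy–Schwarz inequality,
$$\left|\frac{P\{\eta_1=i,\eta_2=j\}}{\gamma(i)\gamma(j)}-1\right|=\Big|\sum_{L\ne\emptyset}\Big(\frac{-1}{N-1}\Big)^{|L|}\phi_L(i)\phi_L(j)\Big|\le\frac{2\sqrt{R(i)R(j)}}{N-1}.$$
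In view of (2.3), it remains to show that $\sum_i\gamma(i)R(i)\le C$.

Let $\tilde\xi$ be obtained from $\xi_1$ by resampling each $\xi_{l,1}$ independently with probability $1/2$. The same expansion, with $1/2$ in place of $-1/(N-1)$, shows that
$$\gamma(i)R(i)=P\{\tilde\xi=i\mid\xi_1=i\}.$$
Given $(\xi_{l,1})_l=x$ with $\sum x_l=i$, the r.v. $\tilde\xi$ is an indicator sum with mean $(i+\lambda)/2$ and variance $\frac12V+\frac14\sum(x_l-p_l)^2$. So (2.4) gives $\gamma(i)R(i)\le C/(1+\sqrt V)$. For $|i-\lambda|\ge4$, (2.5) and Lemma 5 give
$$\gamma(i)R(i)\le C(V+|i-\lambda|)\,|i-\lambda|^{-3}.$$
Use the first bound for $|i-\lambda|\le4+\sqrt V$ and the second elsewhere. The sum is bounded, and Lemma 6 is proved.

Finally put
$$I(t)=\sum_z\frac{\operatorname{Var}(b_D(z)\mid T=t)}{E(b_D(z)\mid T=t)}.$$

**Lemma 7.** We have $I(0)=0$, $\ I(t)\le C(1+V+|t-2\lambda|)$ and $EI(T)\le C/(1+V)$.

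**Proof.** If $T=0$, then $D=0$, which gives the first claim. By Bayes' formula, the term of $I(t)$ with index $z$ is at most $E(b_D(z)\mid T=t,Z=z)\le1$. For $|z|\ge4$, (2.5) gives $b_d(z)\le16d|z|^{-3}$. By (4.5), the term is then at most
$$16\big(|t-2\lambda|+|z|+24V\big)|z|^{-3}.\tag{4.6}$$
Summation proves the second claim, and also the third when $V$ is bounded.

Let $V$ be large. The r.v. $D$ is an indicator sum with mean $\bar D=2VN/(N-1)$. Put
$$\beta(t)=P\{|D-\bar D|>\bar D/10\mid T=t\}.$$
Then $E\beta(T)\le2e^{-c_1V}$ with an absolute $c_1>0$. By the second claim and the Cauchy–Schwarz inequality, the values $t$ with $\beta(t)>1/2$ contribute at most $Ce^{-cV}$ to $EI(T)$. Fix a small absolute constant $\tau>0$ with $\tau^2<c_1$. By (4.6), the terms with $|z|>\tau V$ contribute at most $C/V$.

Let $|z|\le\tau V$, $|d-\bar D|\le\bar D/10$ and $d\equiv z\pmod2$. For small $\tau$, Stirling's formula gives
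$$cV^{-1/2}e^{-0.6z^2/\bar D}\le b_d(z)\le CV^{-1/2}e^{-0.4z^2/\bar D}.\tag{4.7}$$
We also have
$$\frac{b_{d+2}(z)}{b_d(z)}=1+\frac{z^2-d-2}{(d+2)^2-z^2}.$$
So, if $d_0$ is an integer of the same parity nearest to $\bar D$,
$$|b_d(z)-b_{d_0}(z)|\le C|d-d_0|\,V^{-3/2}(1+z^2/V)\,e^{-0.4z^2/\bar D}.$$
Consequently
$$\operatorname{Var}(b_D(z)\mid T=t)\le CV^{-3}(1+z^2/V)^2e^{-0.8z^2/\bar D}\,E\big(1+(D-\bar D)^2\mid T=t\big)+\beta(t).$$
When $\beta(t)\le1/2$, the denominator $E(b_D(z)\mid T=t)$ is at least half of the lower bound in (4.7). The terms with $|z|\le\tau V$ then sum to at most
$$CV^{-2}E\big(1+(D-\bar D)^2\mid T=t\big)+CV^{3/2}e^{0.3\tau^2V}\beta(t).$$
Since $\operatorname{Var}D\le\bar D$, this has mean at most $C/V$. Lemma 7 is proved.

We now complete the proof of Theorem 1. Let $P^{\eta'}$ and $P^t$ be the conditional laws of $Z$ given $\eta'$ and given $T=t$. Let $Q^t$ be the law of $\xi_1-\xi_2$ given $\xi_1+\xi_2=t$. Under $\mathbf Q$, this is also the law of $k_1-k_2$ given $k'$.

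The function $G=\sqrt{\mathbf P/\mathbf Q}$ is symmetric, and
$$h^2(\mathbf P,\mathbf Q)=2(1-E_{\mathbf Q}G)\le2\operatorname{Var}_{\mathbf Q}G.$$
Moreover,
$$E_{\mathbf Q}\operatorname{Var}_{\mathbf Q}(G\mid k')\le E_{\mathbf Q}\Big(G-\sqrt{\mathbf P(k')/\mathbf Q(k')}\Big)^2=E\,h^2(P^{\eta'},Q^T),$$
where the last expectation is under $\mathbf P$. By Lemma 3,
$$h^2(\mathbf P,\mathbf Q)\le CN\Big(E\,h^2(P^{\eta'},P^T)+E\,h^2(P^T,Q^T)\Big).\tag{4.8}$$

The last term is the squared distance between the law of $(T,Z)$ and the law $P\{T=t\}Q^t(z)$. By Lemma 6, both are within $C/N$ of the law of $(\xi_1+\xi_2,\xi_1-\xi_2)$. Thus
$$E\,h^2(P^T,Q^T)\le CN^{-2}.\tag{4.9}$$

By (4.2), $P^{\eta'}(z)=E(b_D(z)\mid\eta')$. So (2.3) and Lemma 4 give
$$E\,h^2(P^{\eta'},P^T)\le\frac CN\Big(\omega^2+\frac1N\Big)E\,\psi(T)I(T).\tag{4.10}$$
It remains to check that
$$E\,\psi(T)I(T)\le C(1+V)^{-2}.\tag{4.11}$$

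In Case I, the values $t$ with $P\{T=t\}<e^{-V/16}$ have total probability at most
$$(2V+1)e^{-V/16}+P\{|T-2\lambda|>V\}\le Ce^{-cV}.$$
So (4.11) follows from Lemma 7 and the Cauchy–Schwarz inequality.

In Case II we use $V\le\lambda$. For $\lambda\ge1$, Lemma 7 bounds the left side of (4.11) by
$$\frac C{\lambda(1+V)}+C\,E\,T^2\mathbb 1\{T>2.2\lambda\}\le\frac C{\lambda(1+V)}+Ce^{-c\lambda}.$$
For $\lambda<1$, Lemma 7 gives $I(t)\le Ct$, and the left side is at most $C\lambda^{-1}ET^2\le C$. This proves (4.11). Theorem 1 follows from (4.8)–(4.11).

The powers of $N$ and $V$ in Theorem 1 are the right ones.

**Theorem 2.** (i) If $s\ge2$ and $n_1=\dots=n_s$, then $cN^{-1/2}\le h(\mathbf P,\mathbf Q)\le CN^{-1/2}$.

(ii) Let $s$ be even and fixed. Let half of the $p_l$ equal $1/3$ and the others $2/3$. Then $\liminf d_{TV}(\mathbf P,\mathbf Q)\ge c/V$ as $N\to\infty$ through multiples of three.

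**Proof.** We use the statistic $U=\sum_m\binom{\eta_m}2=\sum_{l<j}|A_l\cap A_j|$. By the pairwise independence of the overlaps,
$$E_uU=\frac{M^2-\sum u_l^2}{2N},\qquad\operatorname{Var}_uU=\sum_{l<j}\frac{u_l(N-u_l)u_j(N-u_j)}{N^2(N-1)}.\tag{4.12}$$
Put $F=U-E_nU$.

(i) The upper bound is Theorem 1. If $\sum u_l=M$, then $E_uF=-|u-n|^2/(2N)$. Also $\sum u_l(N-u_l)\le N^2V$, so $\operatorname{Var}_uF\le NV^2$. Under $\nu$, each $u_l$ is hypergeometric with mean $n_l$ and variance between $Np_lq_l/2$ and $Np_lq_l$. As $Np_lq_l\ge1/2$, (2.4) gives $E_\nu|u-n|^4\le CN^2V^2$. Hence $E_{\mathbf Q}F\le-V/4$, and $F$ has second moment at most $CNV^2$ under both laws. By the Cauchy–Schwarz inequality,
$$V/4\le|E_{\mathbf P}F-E_{\mathbf Q}F|\le h(\mathbf P,\mathbf Q)\Big(\sqrt{E_{\mathbf P}F^2}+\sqrt{E_{\mathbf Q}F^2}\Big)\le C\sqrt N\,V\,h(\mathbf P,\mathbf Q).$$

(ii) Let $u/N\to(p_1,\dots,p_s)$, and allocate the sets in turn. The $j$-th set adds to $U$ the sum of a simple random sample of the earlier loads. The conditional mean of this sum is not random. The earlier loads are bounded, and by (4.12) their empirical variance tends in probability to $\sum_{l<j}p_lq_l$. Applying the central limit theorem of Hájek (1960) at each step, we see that $(U-E_uU)/\sqrt N$ is asymptotically normal with variance
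$$B=\sum_{l<j}p_lq_lp_jq_j\le V^2/2.$$

Under $\nu$, the local de Moivre–Laplace theorem shows that $(u-n)/\sqrt N$ converges to a vector of independent centred normal r.v.'s of variance $2/9$, conditioned to have sum zero. Also
$$E_uF=-\sum p_l(u_l-n_l)-|u-n|^2/(2N).$$
So $F/\sqrt N$ has a centred normal limit, with variance $B$ under $\mathbf P$ and $B+V/36$ under $\mathbf Q$. The ratio of these variances is at least $1+1/(18V)$. The two limiting distribution functions therefore differ somewhere by at least $c/V$. Theorem 2 is proved.

## 5. Approximation of the Distribution of the Loads when one constraint is not enough.

In the next theorem a generalized allocation scheme may be built from any independent integer-valued r.v.'s. They need not be identically distributed, and they may depend on all the parameters.

**Theorem 3.** Let $N\to\infty$, with $s$ and the sizes $1\le n_l\le N-1$ depending on $N$ in any way. The following statements are equivalent:

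(a) $\delta/(1+V)\to0$;

(b) $d_{TV}(\mathbf P,\mathbf Q)\to0$;

(c) $d_{TV}(\mathbf P,\mathbf Q')\to0$ for some sequence of generalized allocation schemes $\mathbf Q'$.

**Proof.** Since $\omega\le\frac\pi2\sqrt\delta$, Theorem 1 shows that (a) implies (b). Clearly (b) implies (c).

Suppose that $\delta/(1+V)\ge\varepsilon>0$, so that $\delta\ge\varepsilon$ and $V\le1/\varepsilon$. In this proof $c$ and $C$ may depend on $\varepsilon$. We show that $d_{TV}(\mathbf P,\mathbf Q')\ge c$ for all large $N$ and all $\mathbf Q'$. Under $\mathbf Q'$, two complementary groups of cells are independent given their total loads. We find a statistic whose values in the two groups remain correlated under $\mathbf P$.

*Choice of the statistic.* The interval $[\min p_l+\varepsilon/3,\ \max p_l-\varepsilon/3]$ has length at least $\varepsilon/3$. Each $p_l$ in it contributes at least $\varepsilon/6$ to $V$. So it has an open subinterval of length $c$ that contains no $p_l$. Let $\Gamma_1$ and $\Gamma_2$ be the sets of indices with $p_l$ above and below this subinterval. Both are nonempty.

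Put $V_i=\sum_{l\in\Gamma_i}p_lq_l$. Passing to complements if necessary, assume that $V_2\le V_1$. We have $p_l\ge\varepsilon/3$ on $\Gamma_1$ and $q_l\ge\varepsilon/3$ on $\Gamma_2$. Hence
$$\sum_{\Gamma_1}q_l\le C,\qquad\sum_{\Gamma_2}p_l\le CV_2\le C,\qquad\prod_{\Gamma_1}p_l\prod_{\Gamma_2}q_l\ge c.\tag{5.1}$$

Put $r=|\Gamma_1|$, $g(i)=\max(i-r,0)$ and $\sigma^2=NV_2\ge1/2$. Since $g(\eta_m)\le\sum_{l\in\Gamma_2}\eta_{l,m}$, the second and fourth moments of $g(\eta_m)$ are at most $CV_2$. Let $N_1=\lfloor N/2\rfloor$ and
$$W_1=\sigma^{-1}\sum_{m\le N_1}\big(g(\eta_m)-Eg(\eta_m)\big),\qquad W_2=\sigma^{-1}\sum_{m>N_1}\big(g(\eta_m)-Eg(\eta_m)\big).$$
The r.v.'s $g(\eta_m)$ are negatively associated (Joag-Dev and Proschan (1983)). By Shao (2000, Theorem 1), a convex function of their sum has expectation no greater than for independent summands with the same laws. Therefore
$$EW_i^4\le C,\qquad i=1,2.\tag{5.2}$$

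*The conditional covariance.* Now put $Y_l=|A_l\cap\{1,\dots,N_1\}|$ and $T=\sum Y_l$. Given $Y$, the r.v.'s $W_1$ and $W_2$ are independent.

Expand $g(\sum x_l)=\sum_L\hat g(L)\chi_L(x)$ in the orthonormal system of Lemma 6. The linear coefficients are
$$\hat g(\{l\})=\beta_l\sqrt{p_lq_l},\qquad\beta_l=P\{\xi_1-\xi_{l,1}\ge r\}.$$
For $l\in\Gamma_1$ and $j\in\Gamma_2$, (5.1) gives
$$\beta_j-\beta_l=(p_l-p_j)\,P\{\xi_1-\xi_{l,1}-\xi_{j,1}=r-1\}\ge c.\tag{5.3}$$
We have
$$E(W_1\mid Y)=\frac{N_1}\sigma\sum_{L\ne\emptyset}\hat g(L)\prod_{l\in L}\frac{Y_l/N_1-p_l}{\sqrt{p_lq_l}}.$$
The factors are independent and centred, with variance at most $C/N$. So the sum of the terms with $|L|\ge2$ has second moment at most $C\sigma^{-2}\operatorname{Var}g(\eta_1)\le C/N$. The linear terms sum to
$$H=\sigma^{-1}\sum_l\beta_l(Y_l-N_1p_l).$$
The same holds for $E(W_2\mid Y)$, with linear part $-H$. Using (5.2), we obtain
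$$E\operatorname{Cov}(W_1,W_2\mid T)=-E\operatorname{Var}(H\mid T)+O(N^{-1/2}).\tag{5.4}$$

To bound the variance, condition on all the sums $\eta_{l,m}+\eta_{l,m+N_1}$, $m\le N_1$. For the pairs $(l,m)$ whose sum is one, the r.v.'s $\eta_{l,m}$ are independent fair coins. Let $D_i$ be the number of coins with $l\in\Gamma_i$. Match $\min(D_1,D_2)$ coins of the first kind with coins of the second kind. Condition further on the unmatched coins and on the sum of each matched pair. These data determine $T$.

Each matched pair has sum one with probability $1/2$. In that case it adds $(\beta_j-\beta_l)^2/(4\sigma^2)$ to the conditional variance of $H$. So, by (5.3),
$$E\operatorname{Var}(H\mid T)\ge c\,\sigma^{-2}E\min(D_1,D_2).$$
The r.v.'s $D_1$ and $D_2$ are independent, and
$$ED_i=\frac{2N_1NV_i}{N-1}\ge NV_i,\qquad D_i\le\sum_{l\in\Gamma_i}\min(n_l,N-n_l)\le2NV_i.$$
Hence $P\{D_i\ge NV_i/2\}\ge1/4$, and $E\min(D_1,D_2)\ge\sigma^2/32$. Thus (5.4) is at most $-c$ for large $N$.

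*A bounded test function.* Let $\tilde W_i=\max(-B,\min(W_i,B))$. By (5.2), replacing $W_i$ by $\tilde W_i$ changes the left side of (5.4) by at most $C/B$. Put $U_i=\tilde W_i-E_{\mathbf P}(\tilde W_i\mid T)$. For a large constant $B$ we then have $E_{\mathbf P}U_1U_2\le-c$. Consider the function of the load vector
$$\Phi=\big(U_1-E_{\mathbf Q'}(U_1\mid T)\big)U_2,$$
with conditional expectations set to zero where they are undefined. We have $|\Phi|\le8B^2$ and $E_{\mathbf P}\Phi=E_{\mathbf P}U_1U_2\le-c$. Conditional independence gives $E_{\mathbf Q'}\Phi=0$. Therefore $d_{TV}(\mathbf P,\mathbf Q')\ge c/(16B^2)$, and Theorem 3 is proved.

Whether or not (a) holds, the number of constraints needed for a given accuracy is bounded independently of $s$, once $N$ is large.

**Theorem 4.** Let $1\le J\le\sqrt N$. Divide $[0,\pi/2]$ into $J$ equal intervals, and let $\Gamma$ group the sets according to the interval containing $\arcsin\sqrt{p_l}$. Then, for all $s$ and all sizes $1\le n_l\le N-1$,
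$$h(\mathbf P,\mathbf Q_\Gamma)\le CJ^{-1/2}.$$
In particular, for every $F$ with $|F|\le1$, formula (2.1) with at most $J$ integrations gives $EF(\eta)$ to within $CJ^{-1/2}$.

**Proof.** Under both laws, the load vector is a sum of independent contributions of the nonempty classes. Within a class we have $\omega\le\pi/(2J)$. By Theorem 1, the squared distance between the two laws of its contribution is at most $C(N^{-1}+J^{-2})$. Subadditivity gives
$$h^2(\mathbf P,\mathbf Q_\Gamma)\le CJ(N^{-1}+J^{-2})\le 2C/J.$$
Theorem 4 is proved.

**Remark 1.** Theorem 1 carries any distributional approximation for $\mathbf Q$ over to the allocation by sets, with an additional error $C\varepsilon_N$. The statistic need not be decomposable. If it satisfies a local limit theorem under $\mathbf Q$ on a scale $\sigma$, Corollary 1(i) transfers that theorem whenever $\sigma\varepsilon_N^2\to0$. For equal sizes this condition is $\sigma=o(N)$, whatever the value of $s$.

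**Remark 2.** The approximation is of first order, and it does not by itself give higher Edgeworth terms. The exceptional set in Corollary 1 is not explicit, whereas the enumeration formulas cited in Section 1 hold, in their ranges, for explicitly described margins. We do not claim that the powers of $\omega$ in Theorem 1 and of $J$ in Theorem 4 are optimal.
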